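# Large Deviations of the Stochastic Complexity and Fractional Numbers of Hidden Units for Layered Neural Network

Claude

*Autonomous unpublished manuscript*

**Abstract**

Singularities make the stochastic complexity of a layered neural network much smaller than that of a regular model. However, the true parameters for which this holds asymptotically form a set of measure zero. In this paper, we ask what proportion of the true networks have a small stochastic complexity at sample size $n$. For the three layered network with one input, $p$ hidden units and one output, we obtain the lower quantiles of the stochastic complexity up to a bounded error, uniformly in $n$ and in the level. The rate function is an explicit polygon, whose corners include candidate poles that Aoyagi and Watanabe found and did not need. The exponential moments are given by their formula at a fractional number of hidden units. We also describe the networks below a given quantile and obtain their generalization errors.

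**Key Words**

Stochastic complexity, layered neural networks, large deviations, Bayesian estimation, Selberg integral

## 1 Introduction

The parameters of a layered neural network cannot be identified when the true function needs fewer hidden units than the learner has. For such a non-regular model, Watanabe [1] proved that the average stochastic complexity of $n$ samples has the form
$$F(n)=\lambda\log n-(\ell-1)\log\log n+O(1).$$
Aoyagi and Watanabe [2] determined these constants for the network $\sum_{m=1}^p a_m\tanh(b_mx)$ and the true function $0$. Their blowing-up process gives a list of candidate poles, which contains the negatives of
$$\lambda_j=\frac{p+j^2+j}{4j+2}\qquad(0\le j<p).$$
They showed that $\lambda=\lambda_i$ for $i=\lfloor\sqrt p\rfloor$, and that $\ell=2$ if $p=i^2$ and $\ell=1$ otherwise. Thus $\lambda$ is about $\sqrt p/2$, while the regular value is $p$. Aoyagi [3] later treated non-zero true networks, and Kurumadani [4] obtained upper bounds for general analytic activations.

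These results fix the true parameter before $n$ tends to infinity. For almost every true parameter, that limit gives only the regular value $p$. So they do not say how common the advantage of singularities is. This leads to the following question.

*If the true network is drawn from the prior, with what probability is its stochastic complexity at most $\kappa\log n$, for $\kappa$ between $\lambda_i$ and $p$?*

Several works are close to this question. The mean over a random true parameter is a mutual information, which was studied by Clarke and Barron [5] and by Haussler and Opper [6]. Watanabe and Amari [7] treated true distributions at Kullback distance of order $1/n$ from a singularity. Engel and Weigt [8] used the replica method to compute the multifractal spectrum of the cells in the weight space of a perceptron. To our knowledge, the question itself has not been considered for the singularities of layered networks.

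In this paper, we answer it up to a constant factor. The probability has order $n^{-I(\kappa)}$, where the graph of $I$ is the polygon through
$$\Big(\lambda_j,\ \frac p{4j+2}\Big),\quad j=i,\dots,2p-1,\qquad\text{and}\qquad (p,0).$$
So the candidates $\lambda_j$ with $j>i$ have a statistical meaning. The formula of [2] also has a meaning for non-integer widths: the prior mean of $e^{-sF}$ is governed by that formula with $p(1+1/s)$ hidden units, until it reaches the regular value. The singular coefficient and the regular coefficient are the two ends $s\to\infty$ and $s\to0$ of one curve.

The main step is a sharp estimate for the joint law of the first $k$ Taylor coefficients of a random network. Glazer, Hendel and Sodin [9] studied the integrability of image measures under general analytic maps. They gave a lower bound for its exponent in terms of the Jacobian ideal, and exact values when the target has dimension one or the same dimension as the source. We need exact values in the intermediate dimensions, where the Jacobian bound is not always sharp. We use their idea of estimating an image measure by negative powers of Jacobian minors, and combine it with averaging over the hidden units, Selberg's integral and scaling.

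Section 2 fixes the Bayesian framework, and section 3 prepares two lemmas on integrals. The Main Theorem is stated and proved in section 4.

## 2 Bayesian learning theory

In this section, we recall the framework of [1], keeping the true parameter as a variable.

Let $p(x,y|w)$ be a learning model and $\psi(w)$ a prior density. We also write $\psi(\Omega)$ for the prior probability of a set $\Omega$. The samples $(X_l,Y_l)$, $1\le l\le n$, are drawn independently from $p(x,y|w_0)$, and $E_n$ is the expectation over them. Put
$$K_n(w)=\frac1n\sum_{l=1}^n\log\frac{p(X_l,Y_l|w_0)}{p(X_l,Y_l|w)}.$$
The posterior density is proportional to $e^{-nK_n}\psi$, and $\langle\cdot\rangle$ denotes the posterior average. The average stochastic complexity and the generalization error are
$$F(n,w_0)=-E_n\log\int e^{-nK_n(w)}\psi(w)\,dw,$$
$$G(n,w_0)=-E_n\int p(x,y|w_0)\log\Big\langle\frac{p(x,y|w)}{p(x,y|w_0)}\Big\rangle\,dx\,dy.$$

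Now let $w_0$ have the density $\psi$. The $u$-quantile of the stochastic complexity is
$$Q(n,u)=\inf\{z:\ \psi\{w_0:F(n,w_0)\le z\}\ge u\}.$$
For $s>0$ it satisfies
$$\int e^{-sF(n,w_0)}\psi(w_0)\,dw_0=\int_0^1e^{-sQ(n,u)}\,du.\tag{1}$$

Sibson's information [10] of order $\omega\in(0,1)$ between the parameter and the samples is
$$\mathcal I_\omega(n)=\frac{\omega}{\omega-1}\log\int\Big\{\int\prod_{l=1}^np(x_l,y_l|w)^\omega\,\psi(w)\,dw\Big\}^{1/\omega}\prod_{l=1}^n dx_l\,dy_l .$$

Below, $c$ and $C$ are positive constants that may change from line to line. They may depend on the model, the prior and fixed exponents, but not on $n$, $u$ or $w_0$. The same holds for the constants in $O(1)$ and $\asymp$. We always take $n$ sufficiently large. We write $|\cdot|$ for the Euclidean norm of a vector and for the Lebesgue measure of a Borel set, and $|\cdot|_\infty$ for the maximum norm.

## 3 Integrals around singularities

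In this section, we prepare the tools that take the place of a complete desingularization. The first is the convergence condition for Selberg's integral [11].

**Theorem 1**

Let $A>0$, $\beta\ge0$, $N\beta<2$ and $(N-1)\beta<2A$. Then
$$\int_{[0,1]^N}\prod_{m}z_m^{A-1}\prod_{l<m}|z_l-z_m|^{-\beta}\,dz<\infty .$$

Let $p\ge2$ and $\Sigma=\{b\in\mathbb R^p:1/2<|b|_\infty\le1\}$. For $\alpha,\beta\ge0$, put
$$H_{\alpha,\beta}(b)=\prod_m|b_m|^\alpha\prod_{l<m}|b_l^2-b_m^2|^\beta .$$
This function is homogeneous of degree $p\alpha+p(p-1)\beta$.

**Lemma 1**

If
$$\alpha+(p-2)\beta<1,\qquad p\beta<2,\tag{2}$$
then $\int_\Sigma H_{\alpha,\beta}^{-1}\,db<\infty$. The open condition (2) holds whenever $\alpha,\beta>0$ and the degree equals $p$.

**Proof** Take a point $b^*$ in the compact closure of $\Sigma$, and group the indices according to the value of $|b_m^*|$. On a small box around $b^*$, the factors joining different groups are bounded below. So the integral over the box is bounded by a constant times a product of one integral for each group. Substitute $z_m=b_m^2$.

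A group with a non-zero value has size $N\le p$. After an affine change of variables, Theorem 1 applies with $A=1$. The group with value zero has size $N\le p-1$, since $b^*\ne0$. Theorem 1 applies to it with $A=(1-\alpha)/2$.

If the degree is $p$, then $\alpha+(p-1)\beta=1$. With $\alpha,\beta>0$, this gives the first inequality of (2), and also $p\beta<p/(p-1)\le2$. Q.E.D.

**Lemma 2**

Let $0<\gamma<1$, and let $\mu$ be a finite measure on $\mathbb R^k$ with $\mu(U)\le A|U|^\gamma$ for all $U$. Then, for every probability density $\phi$ and every $z>0$,
$$|\{\mu*\phi\ge z\}|\le(A/z)^{1/(1-\gamma)}.$$

**Proof** The set $U=\{\mu*\phi\ge z\}$ has finite measure, and
$$z|U|\le\int\mu(U-y)\phi(y)\,dy\le A|U|^\gamma .$$
Q.E.D.

## 4 The learning curves of random three layered neural networks

In this section, we obtain the lower quantiles of the stochastic complexity.

Let $p\ge2$, $w=(a,b)\in\mathbb R^p\times\mathbb R^p$ and
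$$f(x,w)=\sum_{m=1}^pa_m\tanh(b_mx).$$
As in [2], the input $x$ is uniform on $[-1,1]$, and the output is $y=f(x,w)+\xi$ with an independent standard normal $\xi$. We assume that $\psi$ is continuous, vanishes outside $W=[-B,B]^{2p}$, and satisfies $\psi(0)>0$.

Put $i=\lfloor\sqrt p\rfloor$. For integers $j,k\ge0$, put
$$\lambda_j=\frac{p+j^2+j}{4j+2},\qquad\theta_j=\frac p{4j+2},\qquad L_k(n,u)=\frac k2\log n-\Big(\frac{k^2}p-1\Big)\log\frac1u .$$
For a real number $t\ge p$, let $j=\lfloor\sqrt t\rfloor$ and
$$\lambda(t)=\begin{cases}\dfrac{t+j^2+j}{4j+2},&t\le4p^2,\\[2mm] p,&t>4p^2,\end{cases}\qquad\ell(t)=\begin{cases}2,&t=j^2\le4p^2,\\1,&\text{otherwise.}\end{cases}$$
The constants of [2] are $\lambda(p)$ and $\ell(p)$.

**Main Theorem**

**(a)** Uniformly for $n^{-\theta_i}\le u\le1/2$, we have
$$Q(n,u)=\max_{i<k\le2p}L_k(n,u)+O(1).$$
For $\lambda_i<\kappa<p$, we have
$$\psi\{w_0:F(n,w_0)\le\kappa\log n\}\asymp n^{-I(\kappa)},\qquad I(\kappa)=\max_{i<k\le2p}\frac{p\,(k/2-\kappa)}{k^2-p}.$$
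The graph of $I$ is the polygon through $(\lambda_j,\theta_j)$, $i\le j<2p$, and $(p,0)$. For $\kappa<\lambda_i$ and large $n$, no $w_0\in W$ satisfies $F(n,w_0)\le\kappa\log n$.

**(b)** For $s>0$ and $t=p(1+1/s)$, we have
$$\int e^{-sF(n,w_0)}\psi(w_0)\,dw_0\asymp n^{-s\lambda(t)}(\log n)^{\ell(t)-1}.$$

**(c)** For $u$ as in (a), let $P_{n,u}$ be the law of $w_0=(a,b)$ conditioned on $F(n,w_0)\le Q(n,u)$. Under $P_{n,u}$, the vector $(a,u^{-1/p}b)$ has a density bounded by $\max\psi$. There is a constant $\delta>0$ such that
$$P_{n,u}\{|b|_\infty>Ru^{1/p}\}\le CR^{-\delta}\qquad(R\ge1).$$

**(d)** Let $i<k\le2p$, and let $u=u_n$ satisfy $u\,n^{\theta_{k-1}}\to\infty$ and $u\,n^{\theta_k}\to0$. Then
$$nG(n,w_0)\to\frac k2\quad\text{in }P_{n,u}\text{-probability}.$$

**Corollary**

For $0<\omega<1$ and $t=p/(1-\omega)$, we have
$$\mathcal I_\omega(n)=\lambda(t)\log n-\frac{\omega}{1-\omega}(\ell(t)-1)\log\log n+O(1).$$
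The coefficient of $\log n$ has the regular value $p$ if and only if $\omega\ge1-1/(4p)$.

**Remark 1** Let $p=100$. The singular coefficient is $5$ and the regular one is $100$. The quantiles at the levels $n^{-1/4}$, $n^{-1/2}$ and $n^{-1}$ have the coefficients $25.25$, $13$ and $7.25$.

**Remark 2** By (c), a typical network below the $u$-quantile has all $|a_m|$ of order $1$. All its $|b_m|$, and all their differences, are of order $u^{1/p}$. Thus a small stochastic complexity usually comes from a common shrinking of all input weights. By (d), such a network generalizes like a regular model with $k$ parameters, where $k$ may be odd.

The proof has three parts. The first gives the quantiles, the second the moments, and the third the conditional statements. We use the notation
$$M_j(w)=\sum_{m=1}^pa_mb_m^{2j-1},\qquad M^{(k)}=(M_1,\dots,M_k),\qquad M=M^{(2p)}.$$
For $w,w_0\in W$ and real $n>0$, put
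$$g=f(\cdot,w)-f(\cdot,w_0),\qquad\Delta=M(w)-M(w_0),\qquad V(n,w_0)=\int e^{-n|\Delta|^2}\psi(w)\,dw .$$
Let $\|g\|$ be the $L^2$ norm for the input distribution. With $D_r=\mathrm{diag}(r,r^3,\dots,r^{2k-1})$, we have
$$M^{(k)}(a,rb)=D_rM^{(k)}(a,b),\qquad\det D_r=r^{k^2}.\tag{3}$$

**Proof of Main Theorem: Part 1**

### 4.1 Step 1

We first replace $F$ by $-\log V$, uniformly in the true parameter. Bounds of this type for the stochastic complexity go back to [1, 6]. The comparison with finitely many moments by Newton interpolation is familiar for mixtures [12].

**Lemma 3**

We have $\|g\|\asymp\|g\|_{C^1}\asymp|\Delta|$. There are constants $c_0,C_0>0$ and random variables $T_n\ge0$, depending only on the inputs and the noise, such that $\sup_nE_nT_n^4<\infty$ and
$$2c_0n|\Delta|^2-CT_n^2\le nK_n(w)\le C_0n|\Delta|^2+CT_n^2.\tag{4}$$
Consequently,
$$cV(C_0n,w_0)\le e^{-F(n,w_0)}\le CV(2c_0n,w_0).\tag{5}$$

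**Proof** Near $0$ we have $\tanh x=\sum_{j\ge1}\tau_jx^{2j-1}$, with all $\tau_j\ne0$. The function $\Theta(z,x)=\tanh(\sqrt z\,x)/\sqrt z$ is real analytic near $[0,B^2]\times[-1,1]$.

Let $z_1,\dots,z_{2p}$ be the squares of the input weights of $w$ and $w_0$. Since $a_m\tanh(b_mx)=a_mb_m\Theta(b_m^2,x)$, there is a signed measure $\mu$ on these points such that
$$g=\int\Theta(z,\cdot)\,d\mu(z),\qquad\Delta_j=\int z^{j-1}d\mu(z).$$
Let $\Theta_j$ be the divided difference of $\Theta$ in $z$ at $z_1,\dots,z_j$, with repeated points allowed. Newton's formula gives
$$g=\sum_{j=1}^{2p}\Delta_j'\Theta_j,\qquad\Delta_j'=\int\prod_{l<j}(z-z_l)\,d\mu(z).$$
The map $\Delta\mapsto\Delta'$ is triangular with unit diagonal and bounded entries, so $|\Delta'|\asymp|\Delta|$. The $\Theta_j$ are linearly independent, because $\Theta_j(x)=\tau_jx^{2j-1}+O(x^{2j+1})$. As elements of $C^1[-1,1]$, they depend continuously on $(z_l)\in[0,B^2]^{2p}$. Compactness gives the first claim.

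Next, we have
$$nK_n=\sum_l\{g(X_l)^2/2-\xi_lg(X_l)\}.$$
Put $\chi(x,y)=1_{0<y<x}-1_{x<y<0}$. Every $C^1$ function $\varphi$ with $\varphi(0)=0$ satisfies $\varphi(x)=\int_{-1}^1\varphi'(y)\chi(x,y)\,dy$. Define
$$T_n=\frac1{\sqrt n}\int_{-1}^1\Big\{\Big|\sum_l\xi_l\chi(X_l,y)\Big|+\Big|\sum_l\big(\chi(X_l,y)-E_n\chi(X_l,y)\big)\Big|\Big\}dy .$$
The summands are independent and centered, with uniformly bounded fourth moments. Hence $E_nT_n^4\le C$. For $\varphi$ as above,
$$\Big|\sum_l\xi_l\varphi(X_l)\Big|+\Big|\sum_l\big(\varphi(X_l)-E_n\varphi(X_l)\big)\Big|\le\sqrt n\,T_n\max|\varphi'|.\tag{6}$$
Apply this to $g$ and to $g^2$. Since $g$ is bounded, we obtain
$$\big|nK_n-n\|g\|^2/2\big|\le CT_n\sqrt n\,|\Delta|.$$
This implies (4), and (4) implies (5). Q.E.D.

### 4.2 Step 2

We now bound the probability that $M^{(k)}$ lies in an arbitrary set of given volume.

**Lemma 4**

Let $i<k\le2p$. There is $\gamma\in(p/k^2,1)$ such that, for all $U\subset\mathbb R^k$ and $r>0$,
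$$\psi\{|b|_\infty>r,\ M^{(k)}\in U\}\le Cr^p\,(r^{-k^2}|U|)^\gamma.\tag{7}$$
Moreover,
$$\psi\{M^{(k)}\in U\}\le C|U|^{p/k^2}.\tag{8}$$

**Proof** Let $W_1=[-B,B]^p\times\Sigma$. It is enough to find $\gamma\in(p/k^2,1)$ with
$$|\{w\in W_1:M^{(k)}\in U\}|\le C|U|^\gamma.\tag{9}$$
Indeed, by (3) the shell $b\in2^lr\Sigma$ then contributes at most $C(2^lr)^{p-\gamma k^2}|U|^\gamma$. Summing over $l\ge1$ gives (7). Adding $\psi\{|b|_\infty\le r\}\le Cr^p$ and letting $r\to|U|^{1/k^2}$ gives (8).

**Case 1** $k\le p$.

Fix $b$. The map $a\mapsto M^{(k)}$ is linear. Its minor on a set $S$ of $k$ indices has absolute value
$$J_S=\prod_{m\in S}|b_m|\prod_{l<m,\ l,m\in S}|b_l^2-b_m^2|.$$
Integrating first over $(a_m)_{m\in S}$ bounds the volume of $\{a\in[-B,B]^p:M^{(k)}\in U\}$ by $C|U|/J_S$. The geometric mean of $J_S$ over all $S$ is
$$H_k:=H_{\alpha,\beta},\qquad\alpha=\frac kp,\quad\beta=\frac{k(k-1)}{p(p-1)},$$
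and it has degree $k^2$. Therefore
$$|\{a\in[-B,B]^p:M^{(k)}(a,b)\in U\}|\le C\min\{1,\ |U|/H_k(b)\}.\tag{10}$$
This holds for every $1\le k\le p$, which we use again in Part 2.

The right side of (10) is at most $C(|U|/H_k)^\gamma$ for $0<\gamma<1$. Since $k>i\ge1$, both exponents of $H_k$ are positive, and $H_k^{p/k^2}$ has degree $p$. By Lemma 1, $H_k^{-\gamma}$ is integrable on $\Sigma$ for $\gamma$ slightly larger than $p/k^2$. This proves (9).

**Case 2** $k=p+q$ with $1\le q\le p$.

Take a set $S$ of $q$ indices, and fix $b_m$ for $m\notin S$. Regard $M^{(k)}$ as a polynomial map of the remaining $k$ variables. With $e(z)=(1,z,\dots,z^{k-1})$, its partial derivatives are
$$\partial_{a_m}M^{(k)}=b_me(b_m^2),\qquad\partial_{b_m}M^{(k)}=a_m\{e(b_m^2)+2b_m^2e'(b_m^2)\}.$$
Put $d_m=2$ for $m\in S$ and $d_m=1$ otherwise. By the confluent Vandermonde formula, the absolute value of the Jacobian is
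$$J_S=2^q\prod_{m\in S}|a_mb_m^2|\ \prod_m|b_m|\ \prod_{l<m}|b_l^2-b_m^2|^{d_ld_m}.$$
By Bézout's theorem, each point has at most $2^kk!$ preimages with $J_S\ne0$. The area formula, followed by integration over the fixed variables, gives
$$\int_{W_1}1_U(M^{(k)})\,J_S\,dw\le C|U|.$$
The same bound holds for the geometric mean $J$ of the $J_S$, since $J$ is at most their arithmetic mean. Explicitly,
$$J=2^q\prod_m|a_m|^{q/p}\,H_{\alpha,\beta}(b),\qquad\alpha=1+\frac{2q}p,\quad\beta=\frac{k^2-p-3q}{p(p-1)}.$$
Here $\beta\ge1$, because $\beta$ is an average of the numbers $d_ld_m$.

Put $\eta=\gamma/(1-\gamma)$. Hölder's inequality gives
$$\int_{W_1}1_U(M^{(k)})\,dw\le(C|U|)^\gamma\Big(\int_{W_1}J^{-\eta}dw\Big)^{1-\gamma}.$$
At $\gamma=p/k^2$ we have $\eta=p/(k^2-p)$, and
$$\frac{\eta q}p=\frac q{k^2-p}<1,\qquad\eta\{\alpha+(p-2)\beta\}=\frac{k^2-q-p\beta}{k^2-p}<1,$$
$$\eta p\beta=\frac p{p-1}\cdot\frac{k^2-p-3q}{k^2-p}<2 .$$
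These strict inequalities persist for a slightly larger $\gamma$. The first makes the integral of $J^{-\eta}$ over $a$ finite. By Lemma 1, the other two make the integral over $b$ finite. This proves (9). Q.E.D.

**Remark 3** The exponent in (8) is optimal, as the boxes with sides $Cr^{2j-1}$ show. So the integrability exponent of $M^{(k)}$ in the sense of [9] is $p/(k^2-p)$. Every $k\times k$ minor of the differential vanishes to order at least $k^2-k$ along $b=0$. Hence the lower bound of [9, Theorem 1.1] is at most $p/(k^2-k)$, which is strictly smaller when $k<p$.

### 4.3 Step 3

We first bound the quantile from below. Let $i<k\le2p$, and let $\mu_k$ be the law of $M^{(k)}$ under $\psi$. Dropping the last $2p-k$ coordinates of $\Delta$ in (5), we get
$$e^{-F(n,w_0)}\le Cn^{-k/2}(\mu_k*\phi)(M^{(k)}(w_0))$$
for a Gaussian density $\phi$. By (8) and Lemma 2, for each real $z$ there is a set $U$ such that
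$$\{F(n,\cdot)\le z\}\subset\{M^{(k)}\in U\},\qquad|U|\le C(e^zn^{-k/2})^{k^2/(k^2-p)}.\tag{11}$$
A second use of (8) gives
$$\psi\{F(n,\cdot)\le z\}\le C(e^zn^{-k/2})^{p/(k^2-p)}.\tag{12}$$
Hence $Q(n,u)\ge L_k(n,u)-C$.

Next we bound the quantile from above. For $0<r\le B$ we have $\psi\{|b|_\infty\le r\}\asymp r^p$. Choose such an $r$ for which this probability equals $2u$. On this set $|M_j|\le pBr^{2j-1}$. So its image under $M$ is covered by $N$ disjoint cubes of side $n^{-1/2}$, where
$$N\le C\prod_{j=1}^{2p}\max\{1,\sqrt n\,r^{2j-1}\}=C\max_{0\le k\le2p}n^{k/2}r^{k^2}.$$
The cubes of probability less than $u/N$ have total probability at most $u$. Thus, with probability at least $u$, the point $M(w_0)$ lies in a cube of probability at least $u/N$. In that case $V(C_0n,w_0)\ge cu/N$. By (5),
$$Q(n,u)\le\log(N/u)+C\le\max_{0\le k\le2p}L_k(n,u)+C.$$

Now
$$L_{k+1}-L_k=\frac12\log n-\frac{2k+1}p\log\frac1u$$
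is non-negative exactly when $u\ge n^{-\theta_k}$. For $u\ge n^{-\theta_i}$, the maximum is therefore attained at some $k>i$. This proves the quantile formula.

The function $\theta\mapsto\max_{i<k\le2p}L_k(n,n^{-\theta})/\log n$ is decreasing and piecewise linear on $[0,\theta_i]$, and $I$ is its inverse. It has the value $p$ at $0$ and the value $\lambda_j$ at $\theta_j$ for $i\le j<2p$, and it is linear between these points. This gives the polygon.

Let $\lambda_i<\kappa<p$. Inequality (12) gives the upper bound $Cn^{-I(\kappa)}$. For the lower bound, take $u=c\,n^{-I(\kappa)}$, which is in the permitted range because $0<I(\kappa)<\theta_i$. For $c<1$ and all $i<k\le2p$, we have
$$L_k(n,u)\le\kappa\log n-p^{-1}\log(1/c).$$
So $Q(n,u)\le\kappa\log n$ if $c$ is small. The last sentence of (a) is proved in Part 2.

**Proof of Main Theorem: Part 2**

The levels $u<n^{-\theta_i}$ are controlled by the following lemma.

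**Lemma 5**

We have
$$\sup_{w_0\in W}V(n,w_0)\le Cn^{-\lambda_i}(\log n)^{\ell(p)-1}.$$
If $s$ is so large that $p(1+1/s)<(i+1)^2$, then
$$\int V(n,w_0)^s\psi(w_0)\,dw_0\le Cn^{-\theta_i-s\lambda_i}.$$

**Proof** We treat both claims together by allowing $s=\infty$. Put $t=p(1+1/s)$ and $\varepsilon=n^{-1/2}$. For $\nu\in\mathbb Z^{2p}$, let $\pi(\nu)$ be the probability that $M$ lies in the cube $\varepsilon(\nu+[0,1)^{2p})$. If $M(w_0)$ lies in this cube, then
$$V(n,w_0)\le C\sum_{\nu'}e^{-|\nu-\nu'|^2/2}\pi(\nu').$$
The inequalities of Hölder and Young give
$$\sup V\le C\|\pi\|_\infty,\qquad\int V^s\psi\,dw_0\le C\|\pi\|_{1+s}^{1+s}\quad(s<\infty).$$

Let $\pi_b(\nu)$ be the volume of those $a\in[-B,B]^p$ for which $M(a,b)$ lies in the cube $\nu$. Then $\pi\le C\int\pi_b\,db$ and $\|\pi_b\|_1\le C$. Since $i+1\le p$, we can bound $\|\pi_b\|_\infty$ by (10) with $k=i$ and $k=i+1$. Also $\|\pi_b\|_{1+s}\le C\|\pi_b\|_\infty^{p/t}$. Minkowski's inequality now gives
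$$\|\pi\|_{1+s}\le C\int_{|b|_\infty\le B}\min\Big\{1,\frac{\varepsilon^i}{H_i},\frac{\varepsilon^{i+1}}{H_{i+1}}\Big\}^{p/t}db.\tag{13}$$

For $0\le\sigma\le1$, the minimum is at most $\varepsilon^{i+\sigma}/(H_i^{1-\sigma}H_{i+1}^\sigma)$. Put
$$\sigma_0=\frac{t-i^2}{2i+1}\in[0,1).$$
At $\sigma=\sigma_0$, the function $(H_i^{1-\sigma}H_{i+1}^\sigma)^{p/t}$ has degree $p$. Both its exponents are positive, since $\sigma_0=0$ forces $i\ge2$. By Lemma 1, for $\sigma\ge0$ near $\sigma_0$, the shell $r\Sigma$ contributes to (13) at most
$$C\big\{\varepsilon^{i+\sigma_0}(\varepsilon r^{-2i-1})^{\sigma-\sigma_0}\big\}^{p/t}.$$

We sum over dyadic $r$. If $\sigma_0>0$, take a fixed $\sigma>\sigma_0$ for $r^{2i+1}\ge\varepsilon$ and a fixed $\sigma<\sigma_0$ for the other shells. Both series are geometric, so
$$\|\pi\|_{1+s}\le C\varepsilon^{(i+\sigma_0)p/t}.$$
This is the required bound, because $(i+\sigma_0)/2=\lambda_i+\theta_i/s$.

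If $\sigma_0=0$, then $s=\infty$ and $p=i^2$. The shells with $r^{2i+1}\ge\varepsilon$ are treated as before. On the $O(\log n)$ remaining shells with $r\ge\varepsilon$, take $\sigma=0$. The region $|b|_\infty\le\varepsilon$ contributes at most $C\varepsilon^p$. The total is at most $C\varepsilon^i\log n$, and $\lambda_i=i/2$ in this case. Q.E.D.

The first claim of Lemma 5 and (5) complete the proof of (a).

To prove (b), we divide the integral (1) at $u_*=n^{-\theta_i}$ and at $1/2$. By monotonicity, the part $u>1/2$ is at most twice the part $1/4<u<1/2$. By (a) and the substitution $u=n^{-\theta}$,
$$\int_{u_*}^{1/2}e^{-sQ}du\asymp\log n\int_{\log2/\log n}^{\theta_i}n^{-s\Phi(\theta)}d\theta,\qquad\Phi(\theta)=\max_{i<k\le2p}\Big\{\frac k2+\frac{t-k^2}p\,\theta\Big\}.\tag{14}$$
The function $\Phi$ is convex. The index $2p$ attains the maximum on $[0,\theta_{2p-1}]$, and the index $k<2p$ attains it on $[\theta_k,\theta_{k-1}]$. There are three cases.

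(i) If $j^2<t<(j+1)^2\le4p^2$, the only minimum point is $\theta_j$, and $\Phi(\theta_j)=\lambda(t)$.

(ii) If $t>4p^2$, the only minimum point is $0$, and $\Phi(0)=p=\lambda(t)$.

(iii) If $t=k^2\le4p^2$, then $k>i$, and $\Phi$ takes its minimum $k/2=\lambda(t)$ on an interval.

Since $\Phi$ is piecewise linear, (14) has order $n^{-s\lambda(t)}(\log n)^{\ell(t)-1}$ in each case.

For the remaining part, take $s'>s$ so large that Lemma 5 applies. By Hölder's inequality, (1) and (5),
$$\int_0^{u_*}e^{-sQ}du\le u_*^{1-s/s'}\big(Cu_*n^{-s'\lambda_i}\big)^{s/s'}\le Cn^{-s\Phi(\theta_i)}\le Cn^{-s\lambda(t)}.$$
This proves (b).

**Proof of Main Theorem: Part 3**

Put $r=u^{1/p}$. The conditioning event has probability at least $u=r^p$, which gives the density bound in (c).

Let $k$ attain the maximum in (a). With $z=Q(n,u)$, the set $U$ in (11) has $|U|\le Cr^{k^2}$. By (7),
$$P_{n,u}\{|b|_\infty>Rr\}\le CR^{p-\gamma k^2}.$$
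This proves (c), with $\delta$ the least of the positive numbers $\gamma k^2-p$, $i<k\le2p$.

We turn to (d), and write $P=P_{n,u}$. The assumptions say that
$$\sqrt n\,r^{2k-1}\to\infty,\qquad\sqrt n\,r^{2k+1}\to0 .$$
In particular $r\to0$ and $n^{-1/2}D_r^{-1}\to0$.

### 4.4 Step 4

We show that, near a typical $w_0$, the prior is flat in the coordinate
$$h=\sqrt n\,\{M^{(k)}(w)-M^{(k)}(w_0)\}.$$

Put $y_0=D_r^{-1}M^{(k)}(w_0)$. By (8), $P\{y_0\in U\}\le C|U|^{p/k^2}$. So functions of $y_0$ that tend to zero in Lebesgue measure also tend to zero in $P$-probability.

For a positive integer $R$, let $\rho_{n,R}$ be the density of the image of $r^{-p}1_{|b|_\infty\le Rr}\,\psi$ under $D_r^{-1}M^{(k)}$. By (3), this is also the image of $1_{|b|_\infty\le R}\,\psi(a,rb)\,da\,db$ under $M^{(k)}$. Since $\psi(a,rb)\to\psi(a,0)$ uniformly on this set, $\rho_{n,R}$ converges in $L^1$ to a function $\rho_R$, which increases with $R$.

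By (c), for every $z>0$,
$$\limsup_nP\{\rho_R(y_0)\le z\}\le CR^{-\delta}+\int_{\rho_R\le z}\rho_R\,dy .$$
The last integral tends to zero with $z$. Hence $1/\rho_{R_n}(y_0)$ is bounded in $P$-probability for every sequence $R_n\to\infty$.

Choose $R_n\to\infty$ so slowly that $\sqrt n\,(R_nr)^{2k+1}\to0$ and
$$\iint\big|\rho_{n,R_n}(y+n^{-1/2}D_r^{-1}h)-\rho_{R_n}(y)\big|\,e^{-c_0|h|^2}dh\,dy\to0 .$$
This is possible because both limits hold for fixed $R$, the second by the continuity of translations in $L^1$.

Let $\psi'$ be the restriction of $\psi$ to $|b|_\infty\le R_nr$, and let $\psi''=\psi-\psi'$. Put
$$m_n=r^{p-k^2}n^{-k/2}\rho_{R_n}(y_0),$$
and write the density of $h$ under $\psi'$ as $m_n\varrho_n(h)$. Our choice of $R_n$ gives
$$\int|\varrho_n(h)-1|\,e^{-c_0|h|^2}dh\to0\tag{15}$$
in $P$-probability.

By (7), the image of $r^{-p}\psi''$ under $D_r^{-1}M^{(k)}$ gives each set $U$ a mass at most $CR_n^{-\delta}|U|^\gamma$. By Lemma 2, its convolution with the density proportional to $e^{-c_0n|D_ry|^2}$ tends to zero in measure. Therefore
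$$\frac1{m_n}\int e^{-c_0|h|^2}\psi''(w)\,dw\to0\tag{16}$$
in $P$-probability.

Finally, by (c), the input weights of $w_0$ are at most $R_nr$ in absolute value with probability tending to one. So it suffices to prove $nG\to k/2$ along each deterministic sequence of true parameters that has this property and satisfies (15) and (16).

### 4.5 Step 5

Fix such a sequence. Put $v(x)=(\tau_jx^{2j-1})_{j\le k}$, let $A$ be the positive definite Gram matrix of its components, and put
$$\zeta_n=n^{-1/2}\sum_l\xi_lv(X_l).$$
By (6), $|\zeta_n|\le CT_n$.

On the support of $\psi'$, Taylor's formula gives $\sqrt n\,g=h\cdot v+o(1)$ in $C^1$ and $\sqrt n\,|\Delta|=|h|+o(1)$, uniformly. Indeed, the remainders are $O(\sqrt n\,(R_nr)^{2k+1})$. By (6), on this support,
$$nK_n=\tfrac12h^TAh-h\cdot\zeta_n+o(1),$$
uniformly for bounded $h$ and bounded $T_n$. For every $w\in W$, (4) gives
$$(1+\sqrt n\,\|g\|)\,e^{-nK_n}\le Ce^{c_0n|\Delta|^2}e^{-nK_n}\le Ce^{CT_n^2}e^{-c_0|h|^2}.\tag{17}$$

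Divide the numerator and the denominator of the posterior mean $\sqrt n\,\langle g\rangle$ by $m_n$. When $T_n$ is bounded, (15), (16) and (17) show that $\psi''$ and large values of $|h|$ contribute negligibly, and that $\varrho_n$ may be replaced by $1$. The remaining integrals are Gaussian. Since $T_n$ is bounded in probability,
$$\big\|\sqrt n\,\langle g\rangle-(A^{-1}\zeta_n)\cdot v\big\|\to0$$
in probability. By the central limit theorem, $n\|\langle g\rangle\|^2$ converges in law to $\chi^2_k$.

To pass to expectations, restrict the normalizing integral to $|h|\le1$ in the support of $\psi'$. By (4) and (15),
$$\int e^{-nK_n}\psi\,dw\ge c\,e^{-CT_n^2}m_n .$$
With (15), (16) and (17), this gives $\langle e^{c_0n|\Delta|^2}\rangle\le Ce^{CT_n^2}$. Hence $\langle n^2|\Delta|^4\rangle\le C(1+T_n^4)$, and the right side has bounded expectation. It follows that $n\|\langle g\rangle\|^2$ is uniformly integrable, and that
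$$nE_n\|\langle g\rangle\|^2\to k,\qquad E_n\langle|\Delta|^3\rangle=O(n^{-3/2}).$$

For a new sample $(x,\xi)$, the likelihood ratio is $e^{\xi g-g^2/2}$ with $g=g(x)$. Since $g$ is bounded, Taylor's formula for $z\mapsto\log\langle e^{z\xi g-z^2g^2/2}\rangle$ on $[0,1]$ gives
$$\log\langle e^{\xi g-g^2/2}\rangle=\xi\langle g\rangle+\frac{\xi^2-1}2\langle g^2\rangle-\frac{\xi^2}2\langle g\rangle^2+O\big(e^{C|\xi|}\langle|g|^3\rangle\big).$$
Taking expectations, we obtain
$$G(n,w_0)=\tfrac12E_n\|\langle g\rangle\|^2+O(n^{-3/2}),$$
which proves (d).

**The end of proof of Main Theorem**

**Proof of Corollary** Put $s=(1-\omega)/\omega$, so that $t=p(1+1/s)$. Let $Z=\int e^{-\omega nK_n}\psi\,dw$. Since $\omega(1+s)=1$, the definition of $\mathcal I_\omega$ gives
$$e^{-s\mathcal I_\omega(n)}=\int E_n[Z^s]\,\psi(w_0)\,dw_0.$$
Applying (4) on an event $\{T_n\le C\}$ of probability at least $1/2$, we get $E_nZ^s\ge cV(Cn,w_0)^s$.

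For the opposite bound, put $s'=\max\{s,1\}$ and $\omega'=\omega s'\in(0,1)$. Since $g$ is bounded, Lemma 3 gives
$$E_ne^{-\omega'nK_n}=\big(E_n e^{-\omega'(1-\omega')g(X_1)^2/2}\big)^n\le e^{-cn|\Delta|^2}.$$
By the inequalities of Jensen and Minkowski,
$$(E_nZ^s)^{1/s}\le(E_nZ^{s'})^{1/s'}\le V(cn,w_0).$$
By (5), $E_nZ^s$ is thus bounded above and below by constant multiples of $e^{-sF}$ at two sample sizes comparable to $n$. The claim follows from (b). Q.E.D.

## 5 Conclusion

In this paper, we determined how many true networks benefit from the singularities of the three layered neural network. A stochastic complexity of at most $\kappa\log n$, with $\lambda_i<\kappa<p$, occurs with a probability that decays only as a power of $n$, and we obtained that power exactly. The networks responsible are those whose input weights are all small on one common scale. Between two corners of the polygon, their generalization error is asymptotic to $k/(2n)$, and every integer $k$ with $\sqrt p<k\le2p$ occurs.

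The theorem concerns the lower tail, for fixed $p$ and for one input and one output. Apart from Lemma 4 and the bound (10), the proof mainly uses the comparison with finitely many moments and their scaling. For several inputs the minors no longer factor into linear forms, and the optimal exponent in (8) remains to be found.
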